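# Can a Judge Be Too Reliable? A Confidence Law for Search by Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact comparisons cannot certify that a gradient is small, whereas Bradley–Terry comparisons can. We show that at high confidence, noise also makes a small gradient cheaper to *find*. The task is to return an $\varepsilon$-stationary point of an $L$-smooth function on $\mathbb R^n$ with initial gap $\Delta$, with failure probability $\delta$. The judge's logistic scale may change from pair to pair within $[\beta,\rho\beta]$. Put $K=L\Delta/\varepsilon^2$ and $a=\beta\varepsilon^2/L$. We prove that the minimax number of comparisons is
$$\Theta\big(n\,(1+n/a^2)\,K\,\min\{\rho,1/\delta\}\big),$$
provided $K$ exceeds a constant, $e^{-K^{1/3}}\le\delta\le1/3$, and $n\gtrsim\ln^2\big(K/(\delta\min\{a,1\})\big)$. In this range exact comparisons cost $\Theta(nK/\delta)$, while a sufficiently consistent calibrated judge costs $\Theta(nK)$. At $\delta=e^{-cK}$, in dimension of order $K^2$, the two costs are $e^{\Omega(K)}$ and $O(K^3)$. The lower bound extends to every order of smoothness. It rests on a chain of $N$ wells that must be solved one after another, although its dimension and Lipschitz constant need only be polylogarithmic in $N$.

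## 1 Introduction

An optimizer guided by preferences eventually has to hand over one answer. With exact comparisons, efficient nonconvex methods are known to *visit* an approximately stationary point (Bergou et al., 2020; Wang et al., 2026), but they cannot say which iterate it was. The paper *How Loud Is a Gradient?* (Anonymous, 2026; henceforth HLG) explains why. Exact comparisons can neither test a gradient norm nor select a stationary point from a given list. Under Bradley–Terry (BT) noise of known scale, testing becomes possible.

Those results do not settle whether noise helps the optimizer. An optimizer chooses its own candidates and owes no certificate. It can descend for longer than necessary and return a random iterate, which costs a factor $1/\delta$ for failure probability $\delta$. With gradient estimates, a validation phase reduces such factors to logarithms (Ghadimi & Lan, 2013). *Can an optimizer that sees only order boost its confidence in some other way? If not, how much calibration does it need?*

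**The law.** We answer both questions for a family of judges that runs from the calibrated BT oracle to the exact one. A *$(\beta,\rho)$-judge* answers a query $(x,y)$ with a bit $B$ such that
$$\mathbb P(B=1)=\sigma\big(b(x,y)\,(f(x)-f(y))\big),\qquad \beta\le b(x,y)\le\rho\beta, \tag{1.1}$$
where $\sigma$ is the logistic function and $b$ is unknown. On every pair, this judge is at least as accurate as the BT oracle of scale $\beta$. The exact oracle is the case $\beta=\rho=\infty$. Write
$$K=\frac{L\Delta}{\varepsilon^2},\qquad a=\frac{\beta\varepsilon^2}{L},\qquad V=1+\frac n{a^2},\qquad \Lambda=\ln\frac{K}{\delta\min\{a,1\}} .$$
Here $K$ is the step count of gradient descent, and $a$ is, up to a factor 4, what HLG calls the amplitude of a gradient.

**Theorem 1.1 (The confidence law).** *There is an absolute constant $C$ with the following property. Let $K\ge C$, $e^{-K^{1/3}}\le\delta\le1/3$ and $n\ge C\Lambda^2$. Consider objectives with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. The least number of queries to a $(\beta,\rho)$-judge that suffices to return an $\varepsilon$-stationary point with probability $1-\delta$ is*
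$$\Theta\big(nVK\min\{\rho,1/\delta\}\big),$$
*with absolute implied constants.*

The theorem and its companions have four consequences.

- *Exact comparisons cannot boost confidence* (Section 3). In the range of Theorem 1.1, returning a random iterate is optimal.
- *Noise can help exponentially* (Section 5). At $\delta=e^{-cK}$ and $n\asymp K^2$, a calibrated noisy judge needs polynomially many queries in $K$, and the exact judge needs exponentially many.
- *Drift is what costs* (Section 4). A scale that is unknown but constant adds nothing to the order of the cost, even for ratios doubly exponential in $\sqrt n$. HLG shows that $\varepsilon$-versus-$2\varepsilon$ verification is already impossible at ratio 2.
- *The costs of wells add* (Section 3). For $\rho=1$ and $a^2\le n$, the law reads $\Theta(n^2L^3\Delta/(\beta^2\varepsilon^6))$. In its range, this answers HLG's question about the dependence on $\Delta$.

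**Table 1:** Comparison complexity under the hypotheses of Theorem 1.1. The second row also assumes $\ln\ln(16\rho)\le\sqrt n$.

| Judge | Task | Comparisons |
|---|---|---|
| Known constant scale | return one point | $\Theta(nVK)$ |
| Unknown constant scale in $[\beta,\rho\beta]$ | return one point | $\Theta(nVK)$ |
| Scale drifting in $[\beta,\rho\beta]$ | return one point | $\Theta(nVK\min\{\rho,1/\delta\})$ |
| Exact | return one point | $\Theta(nK/\delta)$ |
| Any of these | visit a stationary point | $O(nVK)$ |

**Relation to prior work.** HLG proves a search lower bound $\Omega(n/a^2)$ from a single shifted cone. We borrow its cones, its use of shrinking probes, and the monotone reparametrization behind its Theorem G.6.

At constant confidence, parts of the law are known. Bergou et al. (2020) use $O(n/\varepsilon^2)$ exact comparisons, and Chen et al. (2026) use $O(n^2/\varepsilon^6)$ comparisons with a fixed smooth link. Chayti et al. (2026) prove a one-well lower bound of order $n^2/a^2$ and leave the gap factor open. Our one-well estimate follows their coordinate-flipping argument, which Shamir (2013) used for noisy values. Chain lower bounds are known for exact derivatives (Carmon et al., 2020), also in fixed dimension (arXiv:2612.39689), and for exact values (Xia & Yuan, 2026). These chain bounds do not grow with $1/\delta$ or $\rho$.

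Our gates adapt the hidden conical channel of Kornowski & Shamir (2022). Our algorithm uses the linear one-bit estimator (Plan & Vershynin, 2013) and a form of the sortedness spot-checker of Ergün et al. (2000). Judges specified by a lower bound on their reliability appear in Jamieson et al. (2012). Adversaries that may only help are familiar from semi-random models (Blum & Spencer, 1995).

## 2 Judges and units

**Notation.** Norms are Euclidean or operator norms. $\mathcal F_p(L)$ is the class of $C^p$ functions whose $p$-th derivative is $L$-Lipschitz. For this class we set
$$K=\Delta L^{1/p}\varepsilon^{-1-1/p},\qquad a=\beta\varepsilon^{1+1/p}L^{-1/p},$$
and define $V$ and $\Lambda$ as above. The default is $p=1$. We write $\mu=\min\{\rho,1/\delta\}$ and $\alpha=\min\{a,1\}$. Positive constants $c,C$ depend only on $p$ and may change from line to line.

In (1.1), the function $b$ is fixed and measurable, $\rho\in[1,\infty]$, and each query uses fresh randomness. We put $\infty\cdot0=0$, so the exact oracle breaks ties with a fair coin. Algorithms are randomized and adaptive, may query any pair, and know every parameter except $f$ and $b$. Budgets are worst-case.

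**Normalization.** Let $r=(\varepsilon/L)^{1/p}$. Replacing $f(x)$ by $f(rx)/(\varepsilon r)$ gives $\varepsilon=L=1$, $\Delta=K$ and $\beta=a$. Appendices A–D use these units, and "stationary" there means $\|\nabla f\|\le1$.

## 3 The price of confidence

**Theorem 3.1 (Lower bound).** *Fix $p\ge1$. Let $K\ge C$, $\delta\le1/3$, $\ln\mu\le cK$ and $n\ge C\Lambda^2$. Suppose an algorithm returns an $\varepsilon$-stationary point with probability at least $1-\delta$, for every $(\beta,\rho)$-judge and every $f\in\mathcal F_p(L)$ with $f(0)-\inf f\le\Delta$. Then its budget satisfies*
$$T\ \ge\ c\,nVK\,\mu\,\exp\!\big(-C(\ln\mu)^{3/2}/\sqrt K\big).$$
*The hard objectives also have $\varepsilon^{1-1/p}L^{1/p}$-Lipschitz gradients.*

**Hiding the steep levels.** Take a hard function $g$ of depth about $K\mu$, which is $\mu$ times more than the gap allows. Cut its range into about $\mu$ windows of width about $K$. Let $f=\varphi\circ g$, where $\varphi$ has slope 1 on one random window and slope $1/\mu$ away from it. Then $f$ has gap $O(K)$. The judge answers according to $g$, so the transcript is independent of the window. An algorithm that stops short of the bottom of $g$ lands in the steep window with probability of order $1/\mu$.

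**Why a new chain is needed.** The Hessian of $f$ contains the term $\varphi''(g)\nabla g\nabla g^\top$, and $\varphi''$ has order $1/K$. So $g$ must satisfy $\|\nabla g\|^2\lesssim K$ although its depth is $K\mu$. In the chains of Carmon et al. (2020) and Kornowski (2026), the ratio of the largest slope to the guaranteed slope grows like the square root of the length. That permits only bounded $\mu$. The next proposition removes this obstacle.

**Proposition 3.2 (A long chain with gentle walls).** *Let $S\ge5$ be an integer, $H\ge10$, $a\in(0,\infty]$ and $n\ge CS\ln(2^SnV)$. There is a random smooth $g\colon\mathbb R^n\to[0,\infty)$ such that:*

1. *$g(0)\le5000\cdot2^Se^{2S/H}$;*
2. *$\|\nabla g\|\ge1/15$ wherever $g\ge1$;*
3. *$\|\nabla g\|\le CH\sqrt S$, and $\|D^kg\|\le C$ for $2\le k\le p+1$;*
4. *every algorithm making at most $c\,nV2^S$ queries to the BT oracle of scale $a$ for $g$ returns a point with $g>2$ with probability at least $1/2$.*

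The chain works like a binary counter. Its $2^S$ wells share one block of coordinates, and each of $S$ further blocks holds one digit. A digit can advance only through a hidden gate, which shows itself when the lower digits have finished.

## 4 Descending without a scale

**Theorem 4.1 (Upper bound).** *Let $p=1$, $K\ge2$, $\delta\le1/3$ and $n\ge1$. Put $n'=n+\ln^2(K/\delta)$. Against every $(\beta,\rho)$-judge, with probability at least $1-\delta$:*

*(a) $Cn'V\,(K\mu+\ln(1/\delta))$ queries suffice to return an $\varepsilon$-stationary point;*

*(b) $Cn'VK$ queries suffice to list $O(K)$ points, one of which is $\varepsilon$-stationary.*

The algorithm estimates a descent direction and inspects the proposed step. A failed inspection shows that the current point is stationary. To obtain the factor $\rho$, a passed inspection should indicate a decrease of order $\varepsilon^2/(L\rho)$. A long probe cannot show this, because its logit saturates. A short probe sees too little of the step. We therefore combine one short probe with a spot check of monotonicity at intermediate lengths.

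A constant scale behaves differently, because slopes at distant points can be compared with each other.

**Theorem 4.2 (An unknown constant scale is free).** *Let $p=1$, $K\ge2$, $\delta\le1/3$ and $n\ge\ln^2(K/\delta)$. Suppose $b$ is an unknown constant in $[\beta,\rho\beta]$, with $\beta<\infty$ and $\ln\ln(16\rho)\le\sqrt n$. Then $CnVK$ queries suffice to return an $\varepsilon$-stationary point with probability at least $1-\delta$.*

## 5 When noise wins

Both corollaries concern $p=1$.

**Corollary 5.1 (Exponential separation).** *There are constants $c_0,C_0>0$ such that the following holds for $K\ge C_0$, $\delta=e^{-c_0K}$ and $n=\lceil C_0K^2\rceil$. Search takes $O(K^3)$ BT comparisons at any known finite scale with $a\ge\sqrt n$, and it takes $e^{\Omega(K)}$ exact comparisons.*

The separation can also be stated without a failure probability.

**Corollary 5.2 (Moments).** *Fix $q>2$, and let $K\ge C_q$ and $n\ge C_q\ln^2K$. To guarantee $\mathbb E\|\nabla f(\hat x)\|^q\le\varepsilon^q$ for the output $\hat x$, it suffices to make $O_q(nK)$ BT comparisons at a known finite scale with $a\ge\sqrt n$. The same guarantee requires $\Omega_q\big(nK^{q/2}/(\ln K)^{3(q-2)/2}\big)$ exact comparisons.*

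## 6 Discussion and conclusion

For a calibrated judge, the error rate measures the size of a value gap. A judge that is more accurate on some pairs distorts this measurement, and in the range of Theorem 1.1 the distortion costs a factor of order $\min\{\rho,1/\delta\}$. No goodness-of-fit test can detect the hard case. Our hard judge is a perfect BT judge for a utility that ranks all points as $f$ does.

Three questions remain open. We have no matching bounds for exact comparisons when $\ln(1/\delta)$ is much larger than $K^{1/3}$, and our lower bound stops growing at order $K$. Dimensions below $\Lambda^2$ are not covered by the lower bound. For $p\ge2$ we prove only the lower bound.

## Roadmap to the appendix

Appendix A builds the chain and proves parts 1–3 of Proposition 3.2. Appendix B proves part 4, and Appendix C deduces Theorem 3.1. Appendix D proves the upper bounds and can be read on its own. Appendix E derives Theorem 1.1 and the corollaries.

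## A The chain

Let $\nu(z)=\sqrt{1+\|z\|^2}-1$. In every dimension, $\nu$ is convex and 1-Lipschitz, and
$$\|z\|-1\le\nu\le\|z\|,\qquad \tfrac34\min\{1,\nu\}\le\|\nabla\nu\|^2\le2\nu,\qquad \|D^k\nu\|\le C_k(1+\nu)^{1-k}.$$
The middle bounds follow from $\|\nabla\nu\|^2=1-(1+\nu)^{-2}$. The last follows from homogeneity of the norm of $(1,z)$.

Fix a smooth convex $\psi$ with $\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. Then $0\le\psi'\le1$ and $\psi(t)\ge\max\{t,0\}$. Also fix a smooth nonincreasing $\gamma$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$.

### A.1 A gate

For a unit vector $w$, a length $\lambda\ge200$ and an opening $u\in[0,1]$, define
$$\xi=8\langle w,z\rangle-4\nu(z)-5+7u,\qquad P=2\lambda+\nu(z)-\psi(\xi),$$
$$Q=\nu(z-\lambda w),\qquad A(z,u)=P+\psi(Q-P).$$
Thus $A$ is a smoothed maximum of $P$ and $Q$.

**Lemma A.1.**

*(a) $\nu(z)-\lambda\le Q\le A\le\nu(z)+2\lambda$, and $A$ is nonincreasing in $u$.*

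*(b) $A(z,0)=2\lambda+\nu(z)$ if $\langle w,z\rangle\le(1+\nu(z))/2$, and in particular if $\langle w,z\rangle\le\|z\|/2$.*

*(c) $A=Q$ if $Q\le\lambda/25$.*

*(d) $\|\nabla_zA(z,1)\|\ge1/15$ if $Q\ge1$.*

*(e) The derivatives of $A$ of orders $1,\dots,p+1$ are bounded by $C$.*

*Proof.* Since $|Q-\nu(z)|\le\lambda$, we have
$$Q-P\le\psi(\xi)-\lambda. \tag{A.1}$$
So $A=2\lambda+\nu(z)$ when $\psi(\xi)=0$, which gives (b). For fixed $Q$, the quantity $A$ is nondecreasing in $P$ and at least $Q$. This gives (a). Part (e) is the chain rule.

Put $r=\|z-\lambda w\|$. In (c) we have $r\le\lambda/20$, so
$$P\le2\lambda+5(\lambda+r)-8(\lambda-r)+5\le-1.$$
Hence $Q-P\ge1$ and $A=Q$.

For (d), take $u=1$ and consider two cases.

*Case $Q-P\le-1$.* Here $\nabla A=(1+4\psi'(\xi))\nabla\nu(z)-8\psi'(\xi)w$. If $\xi\ge1$, its norm is at least 3. If $\xi<1$, then $8\langle w,z\rangle<4\|z\|-1$. So $\|z\|>1/12$, and the angle between $z$ and $w$ exceeds $60^\circ$. The norm is then at least
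$$\tfrac{\sqrt3}2\|\nabla\nu(z)\|\ge\tfrac{\sqrt3}{2\sqrt{145}}>\tfrac1{15}.$$

*Case $Q-P>-1$.* By (A.1), $\xi>1$. So near $z$, the function $P$ equals the convex function $\tilde P=2\lambda-2+5\nu-8\langle w,\cdot\rangle$, which satisfies $\tilde P(\lambda w)\le-\lambda-2$. We have $\nabla A=(1-t)\nabla\tilde P+t\nabla Q$ with $t=\psi'(Q-P)$.

Let $e=(z-\lambda w)/r$. Then $\langle\nabla Q,e\rangle=\|\nabla Q\|\ge\sqrt3/2$. If $t<1$, then $\tilde P(z)>Q-1\ge r-2$, and convexity gives
$$\langle\nabla\tilde P(z),e\rangle\ge\big(\tilde P(z)-\tilde P(\lambda w)\big)/r\ge1 .$$
Thus $\langle\nabla A,e\rangle\ge\sqrt3/2$. ∎

### A.2 Doubling the chain

Set $R_0=20$ and
$$\lambda_s=200(7/4)^s+R_{s-1}/H,\qquad R_s=2R_{s-1}+3\lambda_s .$$
Dividing the recurrence by $(2+3/H)^s$ and summing gives $R_s\le5000(2+3/H)^s$. Since $H\ge10$,
$$R_s\le5000\cdot2^se^{2s/H},\qquad R_{s-1}/\lambda_s\le\min\{H,\,C(4/3)^s\}. \tag{A.2}$$

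We define families $\mathcal G_s$ of functions of $(y,z_1,\dots,z_s)\in\mathbb R^{n_0}\times(\mathbb R^m)^s$. The family $\mathcal G_0$ consists of the *wells* $\nu(y-10v)$ with $\|v\|=1$.

Given $g,\tilde g\in\mathcal G_{s-1}$ and a unit vector $w\in\mathbb R^m$, take the gate with $\lambda=\lambda_s$. Put $R=R_{s-1}$ and $\chi(z)=\gamma(80Q(z)/\lambda)$. The members of $\mathcal G_s$ are the functions
$$g^+(x,z)=A\big(z,\gamma(g(x))\big)+(1-\chi(z))\,(g(x)+R)+\chi(z)\,\tilde g(x). \tag{A.3}$$

A member of $\mathcal G_s$ has $2^s$ wells. Number them so that those of $g$ precede those of $\tilde g$. Let $v_i$ be the vector of well $i$. Let $w_i$ be the vector of the gate between wells $i$ and $i+1$, and let $s(i)$ be the index of its block. We call these vectors *keys*.

**Lemma A.2.** *Every $g\in\mathcal G_s$ has the following properties.*

*(a) $g\ge0$ and $g(0)\le R_s$. The values of $g-\nu(y)-\sum_j\nu(z_j)$ lie in an interval of length $R_s$ that does not depend on the keys.*

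*(b) Near any point where $g\le2$, it is a sum of translates of $\nu$, one in each block.*

*(c) $\|\nabla g\|^2\ge\min\{1,g\}/225$.*

*(d) $\|\nabla g\|\le CH\sqrt{s+1}$, and $\|D^kg\|\le C$ for $2\le k\le p+1$.*

*Proof.* We use induction on $s$. The case $s=0$ follows from the properties of $\nu$.

**Step 1 (parts (a) and (b)).** By Lemma A.1(a), $A-\nu(z)\in[-\lambda,2\lambda]$. After subtracting the cones of the lower blocks, the other two terms of (A.3) together range over a fixed interval of length $2R$. Also $g^+\ge0$ and $g^+(0)\le2\lambda+2R$. This proves (a). Part (a) at level $s-1$ gives
$$0\le g+R-\tilde g\le2R. \tag{A.4}$$
If $g^+\le2$, then $Q\le2<\lambda/80$. So $g^+=Q+\tilde g$ nearby, and $\tilde g\le2$ at the point. This proves (b).

**Step 2 (part (c)).** There are three regions.

- If $Q<1$, then locally $g^+=Q+\tilde g$. Squared gradient norms add, and $\min\{1,\cdot\}$ is subadditive.
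- If $1\le Q<\lambda/25$, then $A=Q$ locally and
$$\nabla_zg^+=\big[1-\tfrac{80}\lambda\gamma'(80Q/\lambda)\,(g+R-\tilde g)\big]\nabla Q .$$
The bracket is at least 1 by (A.4).
- If $Q\ge\lambda/25$, then $\chi=0$ locally. When $g(x)<1$, Lemma A.1(d) applies. When $g(x)\ge1$, we have $\nabla_xg^+=(1+\gamma'(g)\,\partial_uA)\nabla g$, and $\gamma'(g)\,\partial_uA\ge0$.

**Step 3 (part (d)).** Let $G_s$ be the supremum of gradient norms in $\mathcal G_s$. Let $M_s$ be the corresponding supremum for derivatives of orders $2,\dots,p+1$. Again there are three regions.

- Suppose $Q>\lambda/40$ and $g(x)>2$, or suppose $Q<\lambda/80$. Locally $g^+$ is a function of $x$ plus a function of $z$. For such a sum, a derivative of order at least two has norm at most the larger of the two norms, by Cauchy–Schwarz. So the squared gradient is at most $G_{s-1}^2+C$, and the higher derivatives are at most $\max\{M_{s-1},C\}$.
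- Suppose $Q>\lambda/40$ and $g(x)\le2$. By (b), $\|\nabla g\|^2\le2g\le4$ and the higher derivatives of $g$ are at most $C$, independently of $s$. So all derivatives of $g^+$ under consideration are at most $C$.
- Suppose $\lambda/80\le Q\le\lambda/40$. Here $A=Q$, $\|D^kQ\|\le C\lambda^{1-k}$ and $\|D^k\chi\|\le C\lambda^{-k}$. Apply Leibniz's rule to (A.3). The terms that do not differentiate $\chi$ give $D^kQ$ plus a convex combination of $D^kg$ and $D^k\tilde g$. Every other term is a derivative of $\chi$ times $g+R-\tilde g$ or one of its derivatives.

With (A.4), these cases give
$$G_s^2\le G_{s-1}^2+C(1+R/\lambda)^2,$$
$$M_s\le\max\Big\{C,\ M_{s-1}+\frac C\lambda\big(1+M_{s-1}+G_{s-1}+R/\lambda\big)\Big\}.$$
By (A.2), $G_s\le C\min\{H\sqrt{s+1},(4/3)^s\}$. Hence
$$M_s\le\max\big\{C,\ (1+C(4/7)^s)M_{s-1}+C(16/21)^s\big\},$$
and $M_s$ is bounded uniformly in $s$. ∎

### A.3 What a point reveals

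Say that a point *hits $v_i$* if $\nu(y-10v_i)\le2$. Say that it *hits $w_j$* if $\langle w_j,z_{s(j)}\rangle>\|z_{s(j)}\|/2$.

**Lemma A.3.** *For $g\in\mathcal G_s$ and each well $i$, there is a function*
$$g^{[i]}(x)=\Phi_i(x)+\theta_i(x)\,\nu(y-10v_i),\qquad 0\le\theta_i\le1,$$
*where $\Phi_i$ and $\theta_i$ depend only on the keys $v_j,w_j$ with $j<i$. If $x$ hits neither $v_i$ nor any $w_j$ with $j\ge i$, then $g(x)=g^{[i]}(x)>2$.*

*Proof.* For $s=0$, take $g^{[1]}=g$. Now consider (A.3).

If well $i$ belongs to $g$, define $(g^+)^{[i]}=2\lambda+\nu(z)+R+g^{[i]}(x)$. At a point as in the statement, $g(x)=g^{[i]}(x)>2$, so the opening is $u=0$. The point misses $w$, so Lemma A.1(b) applies. Also $\|z-\lambda w\|\ge\sqrt3\lambda/2$, so $\chi=0$. Both claims follow.

If well $i$ belongs to $\tilde g$, define $(g^+)^{[i]}$ by replacing $\tilde g$ with $\tilde g^{[i]}$ in (A.3). Equality follows by induction. By Step 1 above, $g^+\le2$ would force $\tilde g\le2$, which the induction hypothesis excludes. ∎

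Take $m=\lfloor n/(2S)\rfloor$, $n_0=n-Sm\ge n/2$ and $N=2^S$. Draw $g\in\mathcal G_S$ with independent keys, each a uniform sign vector scaled to unit length. Lemma A.2 and (A.2) prove parts 1–3 of Proposition 3.2.

## B The wells are paid for one at a time

We prove part 4 of Proposition 3.2. Let $k=\lfloor c_1nV\rfloor$ for a small constant $c_1$, and consider an algorithm with $T\le kN/16$ queries. We may fix its coins. The assumption on $n$ gives
$$k\ge1,\qquad 2k\le e^{n/32},\qquad 2(T+1)Ne^{-m/8}\le\tfrac14. \tag{B.1}$$
By Hoeffding's inequality, a fixed point hits $w_j$ with probability at most $e^{-m/8}$. A point that hits $v_i$ has $\|y-10v_i\|\le3$, hence $\langle y,v_i\rangle>\|y\|/2$. For a fixed point this has probability at most $e^{-n_0/8}$.

**Step 1 (a simulation).** Treat the output $\hat x$ as a $(T+1)$-th pair $(\hat x,\hat x)$, repeated forever afterwards. Keep a counter $i$, initially 1. When a pair is proposed, increase $i$ as long as $i<N$ and one of the two points hits $v_i$. Stop if $i=N$. Otherwise answer the query using $g^{[i]}$.

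*Stage $i$* begins when the counter reaches $i$. The history up to that moment, including the pending pair, depends only on the oracle noise and on keys of index below $i$. Call the stage *long* if none of its first $k$ pairs, starting with the pending one, hits $v_i$.

**Step 2 (a stage is long with conditional probability at least $1/2$).** Condition on the history and the earlier keys. Answer $k$ queries using $g^{[i]}$, whether or not they hit $v=v_i$, and let $Z$ be the transcript. It is determined by $k$ bits, so $I(v;Z)\le k\ln2$.

For finite $a$ there is a second bound. Let $v^{(l)}$ be $v$ with coordinate $l$ flipped, and let $P_v$ be the law of $Z$ given $v$. The coordinates $v(l)$ are independent, so
$$I(v;Z)\le\sum_lI\big(v(l);Z\mid\text{other coordinates}\big)\le\mathbb E_v\sum_l\mathrm{KL}(P_v\|P_{v^{(l)}}).$$
A flip changes $\|y-10v\|^2$ by $40|y_l|/\sqrt{n_0}$. Therefore
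$$\sum_l\big(\nu(y-10v)-\nu(y-10v^{(l)})\big)^2\le\frac{1600\|y\|^2}{n_0(1+\nu(y-10v))^2}\le\frac Cn .$$
We use the chain rule together with $\mathrm{KL}(\mathrm{Bern}\,\sigma(t)\,\|\,\mathrm{Bern}\,\sigma(t'))\le(t-t')^2/8$ (HLG, Lemmas B.1 and B.4). Since $0\le\theta_i\le1$, this gives $I(v;Z)\le Cka^2/n$.

The two bounds together give $I(v;Z)\le Ck/V\le Cc_1n$.

If $Z$ were independent of $v$, one of its $2k$ points would hit $v$ with probability at most $2ke^{-n/16}\le e^{-n/32}$. Data processing for the indicator of this event gives
$$\mathbb P(\text{some point hits }v)\le\frac{I(v;Z)+\ln2}{n/32}\le\frac12,$$
for small $c_1$ and large $n$. Up to the first hit, this run agrees with the simulation.

**Step 3 (the counter rarely finishes).** Let $X$ count the stages among $1,\dots,N-1$ that have begun once pair $T+1$ has been examined. By Step 2, the expected number of long stages among them is at least $\mathbb EX/2$. A completed long stage uses at least $k$ answers, so that number is at most $T/k+1$. By Markov's inequality, the counter has reached $N$ with probability at most
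$$\frac{2(T/k+1)}{N-1}\le\frac14,$$
where we used $N\ge32$.

**Step 4 (the simulation is faithful).** Fix a query index and a gate $j$. The event that the counter is at most $j$ after this pair is examined is determined without $w_j$. On that event, so is the pair. A union bound and (B.1) show that, with probability at least $3/4$, none of the first $T+1$ pairs hits a $w_j$ whose index is at least the counter.

With probability at least $1/2$, this holds and the counter stays below $N$. Couple the simulation to the real oracle by using the same noise. By Lemma A.3, the two runs then agree and $g(\hat x)>2$. ∎

## C Proof of Theorem 3.1

**Step 1 (parameters).** Let $W=\kappa K$, with a constant $\kappa\in(0,1)$ fixed in Step 3. Put
$$J=\max\{1,\lfloor\mu/3\rfloor\},\qquad S_0=\log_2(JW),\qquad H=\sqrt{W/S_0}.$$
Then $\mu/6\le J\le\min\{\mu,1/(3\delta)\}$. The hypotheses $K\ge C$ and $\ln\mu\le cK$ ensure $H\ge10$.

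Let $S$ be the largest integer with $5000\cdot2^Se^{2S/H}\le JW$. Then $5\le S\le S_0$. By maximality,
$$2^S\ge c\,JWe^{-2S_0^{3/2}/\sqrt W}\ge c\,K\mu\,e^{-C(\ln\mu)^{3/2}/\sqrt K}. \tag{C.1}$$
The last step uses that $(\ln K)^{3/2}/\sqrt K$ is bounded.

We have $S\le C\Lambda$ and $V\le2n/\alpha^2$, so $S\ln(2^SnV)\le C\Lambda(\Lambda+\ln n)$. Thus $n\ge C\Lambda^2$, with a large enough constant, implies the dimension condition of Proposition 3.2 at scale $a$ and at every larger scale. Take the random $g$ of that proposition; its law does not depend on the scale. It satisfies $g(0)\le JW$ and $\|\nabla g\|\le C\sqrt W$, with $C$ independent of $\kappa$.

**Step 2 (windows).** For $1\le j\le J$, choose a smooth $\zeta_j\colon\mathbb R\to[0,1]$ that equals 1 on $[(j-1)W,jW]\cup[JW,\infty)$. Choose it to vanish at distance $W$ or more from this set, and to satisfy $|\zeta_j^{(i)}|\le CW^{-i}$ for $i\le p$. Define
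$$\varphi_j(t)=\int_0^t\Big(\frac1\mu+\Big(1-\frac1\mu\Big)\zeta_j(t')\Big)dt' .$$
Then $1/\mu\le\varphi_j'\le1$, and $\varphi_j(g(0))\le JW/\mu+4W\le5W$.

For $2\le k\le p+1$, each term of $D^k(\varphi_j\circ g)$ is $\varphi_j^{(i)}(g)$ times a product of $i$ derivatives of $g$. The term with $i=1$ is at most $\|D^kg\|\le C$. A term with $i\ge2$ is at most $CW^{1-i}W^{i/2}\le C$. So these derivatives are bounded by a constant $M\ge1$ that is independent of $\kappa$.

**Step 3 (the instances).** Put $\ell=16M$, $\kappa=1/(80\ell)$ and
$$f_j(x)=16\ell\,\varphi_j\big(g(x/\ell)\big).$$
The derivatives of $f_j$ of orders $2,\dots,p+1$ are at most 1, and $f_j(0)-\inf f_j\le80\ell W=K$. Moreover,
$$\|\nabla f_j(x)\|\ge\tfrac{16}{15}\quad\text{whenever } g(x/\ell)\ge1\text{ and }\zeta_j(g(x/\ell))=1. \tag{C.2}$$

For a pair $(x,x')$, put $t=g(x/\ell)$ and $t'=g(x'/\ell)$. Define
$$b_j(x,x')=a\,\frac{t-t'}{\varphi_j(t)-\varphi_j(t')},$$
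with $b_j=a$ when $t=t'$. Then $a\le b_j\le\mu a\le\rho a$, so this judge is admissible. Its logit is $16\ell a(t-t')$, which does not depend on $j$. When $a=\infty$, the answers are exact comparisons of $g$, again independent of $j$.

**Step 4 (conclusion).** Up to the dilation by $\ell$, the algorithm faces the BT oracle of scale $16\ell a$ for $g$. This change of scale alters $V$ by at most a constant factor.

Suppose $T\le c\,nV2^S$. By Proposition 3.2, the output satisfies $g(\hat x/\ell)>2$ with probability at least $1/2$. Every nonnegative level has $\zeta_j=1$ for at least one $j$. Choose $j$ uniformly and independently. By (C.2), the algorithm fails with probability at least $1/(2J)\ge3\delta/2$.

Some fixed instance therefore has failure probability above $\delta$. So a correct algorithm has $T>c\,nV2^S$, and (C.1) completes the proof. ∎

## D Proofs of the upper bounds

The exact oracle is a $(\beta,\infty)$-judge for every finite $\beta$. For that oracle we run the algorithm with $a=\sqrt n$ and $\rho=\infty$. So we may assume $a<\infty$.

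### D.1 Two primitives

Let $\theta=\alpha/32$ and $\eta\le1/3$. A *test* of a pair reads it $C\alpha^{-2}\ln(1/\eta)$ times. It *passes* if the frequency of ones exceeds the midpoint of $\sigma(\theta)$ and $\sigma(1.2\theta)$. By Hoeffding's inequality, except with probability $\eta$, it passes when the logit is at least $1.2\theta$ and fails when the logit is at most $\theta$. Note that $\alpha^{-2}\le V$.

**Lemma D.1 (Direction).** *With $CV(n+\ln(1/\eta))$ queries one can compute a unit vector $d$ with the following property. If $\|\nabla f(x)\|>1$, then $\langle\nabla f(x),d\rangle\ge1/2$ with probability at least $1-\eta$.*

*Proof.* Let $\tau=10^{-3}$, $r=\tau^{3/2}/\sqrt n$ and $u\sim\mathcal N(0,I_n)$. Write
$$f(x+ru)-f(x-ru)=2r\big(\langle\nabla f(x),u\rangle+e(u)\big).$$
The function $e$ is odd, and $\|\nabla e(u)\|\le r\|u\|$. The Gaussian Poincaré inequality gives $\mathbb Ee^2\le r^2n=\tau^3$.

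Let $v=\nabla f(x)/\|\nabla f(x)\|$. With probability at least $1-3\tau$, we have $|e(u)|\le\tau$ and $|\langle v,u\rangle|\ge2\tau$. The logit of the pair then has the sign of $\langle v,u\rangle$ and size at least $2ar\tau$, whatever $b$ is.

Let $Y\in\{\pm1\}$ be the majority of $CV$ reads of this pair. Then $\mathbb P(Y\ne\operatorname{sign}\langle v,u\rangle)\le4\tau$. Cauchy–Schwarz in each direction gives
$$\big\|\mathbb E[Yu]-\sqrt{2/\pi}\,v\big\|\le2\sqrt{4\tau}<0.13 .$$
Since $|Y|=1$, every unit projection of $Yu$ is sub-Gaussian with an absolute constant. Take a union bound over a $\frac12$-net of the sphere of size $5^n$. It shows that the average of $C(n+\ln(1/\eta))$ independent copies is within $0.1$ of its mean, with probability at least $1-\eta$.

Let $d$ be the normalized average, or any unit vector if the average is zero. On this event $\langle v,d\rangle\ge(0.79-0.23)/(0.8+0.23)>1/2$. ∎

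### D.2 The algorithm

The parameters are a number of rounds $N$ and an integer depth $h\ge0$ with $2^h\le\max\{a,1\}$. A *leaf* is one of the $2^h$ dyadic subintervals of $[0,\frac14]$ of length $\ell=2^{-h}/4$. Put $\ell_*=\alpha/(4a)$, so that $\ell_*\le\ell$. Start at $x_1=0$. In round $t$:

1. Compute $d_t$ at $x_t$ by Lemma D.1. To test an interval $I=[s,s']$ means to test the pair $(x_t-sd_t,\,x_t-s'd_t)$. Write $D_t(I)=f(x_t-sd_t)-f(x_t-s'd_t)$.
2. Choose a leaf uniformly. Its *checklist* consists of $[0,\frac14]$, both halves of every dyadic interval that strictly contains the leaf, and the initial piece of the leaf of length $\ell_*$. Test every interval on the checklist.
3. If a test fails, halt and return $x_t$. Otherwise set $x_{t+1}=x_t-d_t/4$.

If all $N$ rounds pass, return a uniformly random point among $x_1,\dots,x_N$.

Call a run *good* if no primitive violates its guarantee. Write $D_t=D_t([0,\frac14])$. Over the executed rounds, telescoping gives $\sum_tD_t\le K$.

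Suppose the run is good and $x_t$ is not stationary. Then $f$ decreases at rate at least $1/4$ along the whole step. Every tested logit is at least $a\ell_*/4=2\theta$, so the round passes, and $D_t\ge1/16$. In a good run, every round that passes has $D_t>0$. Two facts about good runs follow.

- **(F1)** A point returned by halting is stationary.
- **(F2)** If all rounds pass, at most $16K$ of $x_1,\dots,x_N$ are not stationary.

### D.3 Proof of Theorem 4.1

In each case below, take $\eta=\delta/(2N(2h+3))$. The run is then good with probability at least $1-\delta/2$. Both $h$ and $\ln(1/\eta)$ will be $O(\ln(K/\delta))$, so a round costs at most $Cn'V$ queries.

For part (b), take $h=0$ and $N=\lfloor16K\rfloor+1$, and list the iterates. Facts (F1) and (F2) give the claim.

For part (a), take $N=\lceil64K\mu+\ln(2/\delta)\rceil$. If $\rho>1/\delta$, take $h=0$. By (F1) and (F2), the failure probability is at most $\delta/2+16K/N\le\delta$.

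Now let $\rho\le1/\delta$, and take $h=\lfloor\log_2\min\{\max\{a,1\},8\rho\}\rfloor$. We show that a good run halts, except with probability $\delta/2$. Call a leaf *sound* in round $t$ if every true logit on its checklist exceeds $\theta$. Let $q_t$ be the fraction of sound leaves.

**Step 1 (a sound leaf descends).** Since $b\le\rho a$, every interval $I$ on the checklist of a sound leaf has
$$D_t(I)>\theta/(\rho a)=\ell_*/(8\rho).$$
If $\max\{a,1\}\le8\rho$, then $\ell<2\ell_*$. The leaf is on its own checklist, so its drop is at least $\ell/(16\rho)$.

Otherwise $\ell<1/(16\rho)$. The initial piece contains a point where the rate of descent exceeds $1/(8\rho)$. This rate is 1-Lipschitz, so it is at least $1/(16\rho)$ on the whole leaf. Again the drop is at least $\ell/(16\rho)$.

**Step 2 (the drops add).** If a dyadic interval $I$ contains a sound leaf, then $D_t(I)$ is at least the total drop of the sound leaves in $I$. To see this, use induction on the length and split $I$ into halves. A half that contains a sound leaf is covered by the induction hypothesis. A half that contains none is on the checklist of a sound leaf in the other half, so its drop is positive.

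Hence $q_t\le64\rho D_t$ whenever $q_t>0$.

**Step 3 (halting).** Let $E_t$ be the event that rounds $1,\dots,t$ are executed and all choose sound leaves. Since $qe^{1-q}\le1$, the process
$$\mathbf 1_{E_t}\exp\Big(\sum_{s\le t}(1-q_s)\Big)$$
is a supermartingale starting at 1. On $E_N$, Step 2 gives $\sum_tq_t\le64\rho K$. Therefore
$$\mathbb P(E_N)\le e^{64\rho K-N}\le\delta/2 .$$
A good run that never halts lies in $E_N$. Fact (F1) completes the proof. ∎

### D.4 Proof of Theorem 4.2

Run the algorithm with $h=0$ and $N=\lceil64K\rceil$. We argue on the event that no primitive errs. If the algorithm halts, (F1) applies. Otherwise we replace the random choice of iterate by the following selection.

**Step 1 (a slope gap).** Some round $t^*$ has $D_{t^*}\le1/64$. By smoothness, $\langle\nabla f(x_{t^*}),d_{t^*}\rangle\le3/16$. So for $0<s\le1/8$,
$$D_{t^*}([0,s])\le\frac s4,\qquad D_t([0,s])\ge\frac{7s}{16}\quad\text{if $x_t$ is not stationary}. \tag{D.1}$$

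**Step 2 (finding the probe length).** Put $s_j=1.2^{-j}\alpha/(8a)$ for $0\le j\le j_{\max}=\lceil\log_{1.2}\rho\rceil$. To examine $j$, test $[0,s_j]$ in all $N$ rounds. Call $j$ *quiet* if one of these tests fails.

Examine $0$ and $j_{\max}$. By (D.1), the logit of round $t^*$ at $j_{\max}$ is at most $\theta$, so $j_{\max}$ is quiet. At $j=0$, every nonstationary round has logit at least $1.75\theta$ and passes. If $0$ is quiet, return an iterate whose test failed there.

Otherwise bisection finds an index $j$ that is not quiet while $j+1$ is quiet. Round $t^*$ passed at $j$, so $bs_j/4>\theta$. At $j+1$, every nonstationary round therefore has logit at least
$$\frac7{16}\cdot\frac{bs_j}{1.2}>1.4\,\theta,$$
and it passes. Return an iterate whose test failed at $j+1$. That iterate is stationary.

**Step 3 (cost).** We examine $O(\ln\ln(16\rho))=O(\sqrt n)$ indices. With $\eta=c\delta/(K\sqrt n)$, the total error probability is at most $\delta$, and $\ln(1/\eta)=O(\sqrt n)$. The descent and the selection each cost $O(nVK)$ queries. ∎

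## E Proofs of Theorem 1.1 and the corollaries

*Proof of Theorem 1.1.* Since $\ln\mu\le K^{1/3}$, Theorem 3.1 applies and its exponential factor is at least $e^{-C}$. In Theorem 4.1(a), we have $n'\le2n$ and $\ln(1/\delta)\le K$. The two bounds match. ∎

*Proof of Corollary 5.1.* Theorem 4.1(a) with $\rho=1$ and $V\le2$ gives $O(nK)=O(K^3)$. For exact comparisons, $\ln\mu=c_0K$ and $\Lambda=O(K)$. Theorem 3.1 gives $T\ge c\exp\big((c_0-Cc_0^{3/2})K\big)$. Choose $c_0$ small and then $C_0$ large. ∎

*Proof of Corollary 5.2.* For the upper bound, apply Theorem 4.1(a) with $\rho=1$, tolerance $\varepsilon/2$ and $\delta=K^{-2q}$. The algorithm takes $O_q(K)$ steps, each of length at most $\varepsilon/L$. Also $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. So the output always has gradient norm at most $C'_qK\varepsilon$. For large $K$,
$$\mathbb E\|\nabla f(\hat x)\|^q\le(\varepsilon/2)^q+K^{-2q}(C'_qK\varepsilon)^q\le\varepsilon^q .$$

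For the lower bound, put $K'=(q\ln K)^3$ and $t=\sqrt{K/K'}$. By Markov's inequality, the output is $t\varepsilon$-stationary except with probability $\delta=t^{-q}$. At tolerance $t\varepsilon$ the gap parameter is $K'$, and $\ln(1/\delta)\le K'^{1/3}$. Theorem 1.1 gives $T\ge c\,nK'(K/K')^{q/2}$, which is the stated bound. ∎
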